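# A short proof of the logistic parametrization of multivariate regression chain graph models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marchetti and Lupparelli showed that every discrete multivariate regression chain graph model is defined by zero constraints in a sequence of multivariate logistic regressions. We give a short, self-contained proof. Each conditional table is compared with one explicit product table: the Markov property says that the two tables are equal, and the constraints say that their highest-order contrasts are equal. A single induction shows that these conditions are equivalent. We also prove directly that the models are smooth and coincide with the chain graph models of type IV.

## 1. Introduction

A graphical Markov model for a contingency table is specified by a list of conditional independencies. It is easier to fit and to interpret when this list can be replaced by zero constraints on regression coefficients. This paper concerns such a replacement for the multivariate regression chain graphs of Cox and Wermuth [4], in which blocks of joint responses are regressed on the variables of earlier blocks.

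Marchetti and Lupparelli [15] defined a Markov property for these graphs and identified it with the type IV property of Drton [6]; this is Theorem 1 below. Their main result, Theorem 2 below, describes the discrete models by zero constraints under the multivariate logistic link [10]. Their proof of it has three ingredients:

- the theorem that the link is a diffeomorphism [2, 10];
- the logistic characterization of covariance graph models, derived in [14] from a lemma of Kauermann [12];
- a Möbius inversion identifying the regression coefficients with marginal log-linear parameters.

Other approaches pass through more general theories, built on the marginal log-linear parametrizations of [2]. Rudas, Bergsma and Németh [17] identify a class of independence models that are hierarchical marginal log-linear models, and apply this to chain graphs; see also [9]. Evans and Richardson [8], Theorem 4.7, obtain zero constraints for acyclic directed mixed graphs, starting from the head and tail factorization for those graphs.

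In this paper we prove Theorem 2 in full generality without any of these results. The proof uses finite sums and the fact that the logarithm is increasing and turns products into sums. The simplification comes from the comparison table (4), which is built from the given distribution and accounts for missing arrows and missing undirected edges at once. No table has to be recovered from its parameters, and covariance graphs need no separate treatment. The diffeomorphism property is obtained afterwards, in Corollary 1.

The individual devices have precedents. Our only lemma is the classical uniqueness of a table with given margins and interactions [3], which is the elementary part of the mixed parametrization of an exponential family [1]. We prove it by the usual divergence argument; compare [5]. Induction over margins is used in [2, 8]. An inductive comparison with a product appears in [16], Theorem 1, for a different link, and products over connected components appear in [6], Theorem 8, for Möbius parameters. Our contribution is to combine these into a direct argument.

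## 2. Chain graphs and their Markov properties

Let $G$ be a chain graph on a finite node set $V$. Its chain components $T\in\mathcal T$ are the connected components of its undirected part. We list them in any fixed order such that every arrow points from an earlier component to a later one, and write $\operatorname{pre}(T)$ for the union of the components listed before $T$.

A non-empty set $A\subseteq T$ is called connected or disconnected according to the subgraph it induces. We write $\operatorname{Nb}_G(A)$ for $A$ together with its neighbours in $T$, and $\operatorname{pa}_G(A)$ for the set of nodes sending an arrow into $A$. Thus $B\subseteq A\subseteq T$ implies $\operatorname{pa}_G(B)\subseteq\operatorname{pa}_G(A)$.

The arrows induce a directed acyclic graph $D$ on $\mathcal T$. Let $\operatorname{pa}_D(T)$ be the union of the parents of $T$ in $D$. Let $\operatorname{nd}_D(T)$ be the union of the components other than $T$ and its descendants. Then
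$$
\operatorname{pa}_G(T)\subseteq\operatorname{pa}_D(T)\subseteq\operatorname{pre}(T)\subseteq\operatorname{nd}_D(T).
$$
In independence statements, a set $A$ stands for the random vector $X_A=(X_v\mid v\in A)$.

**Definition 1** ([15])**.** A distribution has the *multivariate regression Markov property* if, for every $T\in\mathcal T$:

- (MR1) $A\perp\!\!\!\perp \operatorname{pre}(T)\setminus\operatorname{pa}_G(A)\mid\operatorname{pa}_G(A)$ for every connected $A\subseteq T$;
- (MR2) the connected components of every disconnected $A\subseteq T$ are mutually independent given $\operatorname{pre}(T)$.

**Definition 2** ([6])**.** A distribution has the *Markov property of type IV* if, for every $T\in\mathcal T$:

- (IV0) $T\perp\!\!\!\perp \operatorname{nd}_D(T)\setminus\operatorname{pa}_D(T)\mid\operatorname{pa}_D(T)$;
- (IV1) $A\perp\!\!\!\perp \operatorname{pa}_D(T)\setminus\operatorname{pa}_G(A)\mid\operatorname{pa}_G(A)$ for every $A\subseteq T$;
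- (IV2) $A\perp\!\!\!\perp T\setminus\operatorname{Nb}_G(A)\mid\operatorname{pa}_D(T)$ for every connected $A\subseteq T$.

**Theorem 1** ([15], Theorem 1)**.** *A distribution satisfies Definition 1 if and only if it satisfies Definition 2.*

In particular, the order chosen for the components is immaterial. The proof in the Appendix follows the outline in [15], but proves in place the two facts quoted there, on directed graphs [13] and on covariance graphs [7]. It needs no density, a possibility noted in [15]; see also [11], Theorem 18. Theorem 1 is not used in the proof of Theorem 2.

## 3. Multivariate logistic regressions

### 3.1. Notation

Suppose now that $X_v$ has levels $1,\dots,r_v$ and that the joint distribution $p$ is strictly positive. Put
$$
\mathcal I_A=\prod_{v\in A}\{1,\dots,r_v\},\qquad \mathcal I_A^\star=\prod_{v\in A}\{2,\dots,r_v\}.
$$
The model $\mathbf P_{\mathrm{MR}}(G)$ consists of the strictly positive distributions satisfying Definition 1.

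For $A\subseteq T$ and a covariate class $x\in\mathcal I_{\operatorname{pre}(T)}$, define the conditional table
$$
p_A^x(i)=P(X_A=i\mid X_{\operatorname{pre}(T)}=x),\qquad i\in\mathcal I_A .
$$
Summing $p_A^x$ over the coordinate $i_v$ gives $p^x_{A\setminus v}$, and $p^x_\varnothing=1$.

### 3.2. Contrasts

For a non-empty set $A$ and a real function $f$ on $\mathcal I_A$, let
$$
\Delta f(i)=\sum_{s\subseteq A}(-1)^{|A\setminus s|}f(i_s,\mathbf 1_{A\setminus s}),\qquad i\in\mathcal I_A. \tag{1}
$$
The terms indexed by $s$ and $s\cup\{v\}$, with $v\notin s$, cancel if $i_v=1$ or if $f$ does not depend on coordinate $v$. Hence $\Delta f$ always vanishes outside $\mathcal I^\star_A$, and we regard it as a vector indexed by $\mathcal I_A^\star$. Moreover, $\Delta f=0$ whenever $f$ omits a variable.

The *multivariate logistic contrast* of $A$ in the class $x$ is
$$
\eta^{(A)}(x)=\Delta\log p_A^x .
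$$
It consists of baseline logits when $|A|=1$ and of log odds ratios when $|A|=2$.

### 3.3. Regression coefficients

The saturated regression model is the factorial expansion
$$
\eta^{(A)}(x)=\sum_{b\subseteq\operatorname{pre}(T)}\beta^{(A)}_b(x_b), \tag{2}
$$
where $\beta_b^{(A)}(x_b)=0$ if some coordinate of $x_b$ equals $1$. Every function of $x$ has exactly one such expansion. Indeed, if $c=\{w: x_w\neq1\}$, only the terms with $b\subseteq c$ contribute at $x$, so (2) determines $\beta_c^{(A)}(x_c)$ recursively in $c$.

## 4. Parametrization of the discrete models

### 4.1. Zero constraints

We illustrate the rule before stating it.

**Example 1.** Let the responses form the path $1 - 2 - 3$, with one explanatory variable and one arrow $4\to1$. Definition 1 reduces to $\{2,3\}\perp\!\!\!\perp4$ and $1\perp\!\!\!\perp3\mid4$. The corresponding constraints are
$$
\beta_4^{(2)}=0,\qquad\beta_4^{(3)}=0,\qquad\beta_4^{(23)}=0,\qquad \beta^{(13)}_\varnothing=\beta^{(13)}_4=0 .
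$$
The connected sets without parents lose their dependence on $X_4$, and the disconnected set $\{1,3\}$ loses its whole contrast.

**Theorem 2** ([15], Theorem 2)**.** *A strictly positive distribution belongs to $\mathbf P_{\mathrm{MR}}(G)$ if and only if, for all $T\in\mathcal T$, all non-empty $A\subseteq T$ and all $b\subseteq\operatorname{pre}(T)$, the term $\beta_b^{(A)}$ vanishes identically whenever*
$$
A\text{ is connected and } b\not\subseteq\operatorname{pa}_G(A), \tag{3a}
$$
*or*
$$
A\text{ is disconnected.} \tag{3b}
$$

The proof, given in the Appendix, rests on the following construction. Let $x[C]$ be the class obtained from $x$ by resetting to $1$ all coordinates outside $\operatorname{pa}_G(C)$. For $A\subseteq T$ define the *comparison table*
$$
q_A^x(i)=\prod_{C}p_C^{x[C]}(i_C),\qquad i\in\mathcal I_A, \tag{4}
$$
where $C$ runs over the connected components of $A$, and $q_\varnothing^x=1$. This table is strictly positive and depends on $x$ only through the coordinates in $\operatorname{pa}_G(A)$. We shall see that the Markov property reads $p_A^x=q_A^x$, while the constraints read $\Delta\log p_A^x=\Delta\log q_A^x$.

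**Remark 1.** In [15], the condition on $b$ in (3a) is printed as $b\subseteq\operatorname{pre}(T)\setminus\operatorname{pa}_G(A)$. The formula following the theorem there, the examples and the corollary all use (3a), which is the intended condition. To see the difference, suppose that $\operatorname{pre}(\{1\})=\{2,3\}$ and the only edge is $2\to1$. The printed condition would remove the intercept $\beta^{(1)}_\varnothing$, which the model leaves free. It would also retain $\beta^{(1)}_{23}$, which must vanish when $1\perp\!\!\!\perp3\mid2$.

**Remark 2.** There is a reason to treat the two kinds of constraint together: (3a) alone does not imply (MR1). Delete the arrow in Example 1, keeping node $4$ in the past. Take binary variables with levels labelled $z_v=\pm1$, and let $p(z)=(1+z_1z_3z_4/2)/16$. All contrasts of connected sets vanish, but $\{1,2,3\}$ is not independent of $4$.

### 4.2. Smoothness

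Let $\beta$ collect the coefficients $\beta_b^{(A)}(x_b)$ with $x_b\in\mathcal I_b^\star$, over all $T$, $A$ and $b$. The lemma used for Theorem 2 also gives a short proof of the following known facts; see [2, 6, 15].

**Corollary 1.** *The map $p\mapsto\beta$ is a diffeomorphism from the strictly positive distributions onto an open subset of $\mathbb R^{|\mathcal I_V|-1}$. The model $\mathbf P_{\mathrm{MR}}(G)$ is a curved exponential family of dimension*
$$
\sum_{T\in\mathcal T}\ \sum_{A\subseteq T\text{ connected}}|\mathcal I_A^\star|\,|\mathcal I_{\operatorname{pa}_G(A)}| .
$$

## Appendix: Proofs

**Proof of Theorem 1.** Write $P_{A|S}$ for the conditional probabilities $P(X_A\in E\mid X_S)$, with equalities holding almost surely for each measurable $E$. Recall that $A\perp\!\!\!\perp B\mid S$ means that $P_{A|S\cup B}$ depends only on $X_S$. In that case $P_{A|S'}=P_{A|S}$ for all $S\subseteq S'\subseteq S\cup B$.

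Each definition implies
$$
P_{T|\operatorname{pre}(T)}=P_{T|\operatorname{pa}_D(T)}\qquad\text{for all }T\in\mathcal T, \tag{5}
$$
the first by (MR1) with $A=T$ and the second by (IV0). We may therefore assume (5).

Then (IV0) holds. To see this, start from $N=\operatorname{pre}(T)$ and add the remaining components of $\operatorname{nd}_D(T)$ to $N$ in their listed order. When $U$ is the next component, its parents are earlier non-descendants of $T$, so
$$
\operatorname{pa}_D(U)\subseteq N\subseteq N\cup T\subseteq\operatorname{pre}(U).
$$
By (5) for $U$ we get $U\perp\!\!\!\perp T\mid N$, so adding $U$ does not change $P_{T|N}$. At the end, $P_{T|\operatorname{nd}_D(T)}=P_{T|\operatorname{pre}(T)}=P_{T|\operatorname{pa}_D(T)}$.

By (5) we may also replace $\operatorname{pre}(T)$ by $\operatorname{pa}_D(T)$ in (MR1) and (MR2). A connected set $A$ is a connected component of $A\cup(T\setminus\operatorname{Nb}_G(A))$, so (MR2) implies (IV2). Conversely, each connected component $C$ of a set $A\subseteq T$ satisfies $A\setminus C\subseteq T\setminus\operatorname{Nb}_G(C)$. Thus (IV2) makes each component conditionally independent of the union of the others, which is (MR2).

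Finally, (MR1) is now a special case of (IV1). In the other direction, (MR1) and (MR2) give $P_{A|\operatorname{pa}_D(T)}=\prod_C P_{C|\operatorname{pa}_G(C)}$ on product events. The right side depends only on $X_{\operatorname{pa}_G(A)}$. This property extends to all events by the $\pi$–$\lambda$ theorem, giving (IV1). $\square$

The proof of Theorem 2 needs one lemma.

**Lemma 1.** *Let $p$ and $q$ be strictly positive functions on $\mathcal I_A$, with $A\ne\varnothing$. If they have the same margin on $A\setminus v$ for every $v\in A$, and $\Delta\log p=\Delta\log q$, then $p=q$.*

**Proof.** If a function $u$ on $\mathcal I_A$ sums to zero along each coordinate, then for every $f$
$$
\sum_i u(i)f(i)=\sum_i u(i)\,\Delta f(i). \tag{6}
$$
Indeed, the term $s=A$ in (1) is $f(i)$. Every other term omits some coordinate $i_v$, and contributes zero when we sum over $i_v$ first.

Taking $u=p-q$ and $f=\log p-\log q$ gives
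$$
\sum_i\{p(i)-q(i)\}\{\log p(i)-\log q(i)\}=0 .
$$
Each summand is non-negative, and is zero only if $p(i)=q(i)$. $\square$

**Proof of Theorem 2.** Fix $T$. First, (MR1) and (MR2) together are equivalent to
$$
p_A^x=q_A^x\qquad\text{for all }A\subseteq T\text{ and all }x. \tag{7}
$$
For connected $A$, this equation reads $p_A^x=p_A^{x[A]}$, which is (MR1). Given these cases, for disconnected $A$ it reads $p_A^x=\prod_Cp_C^x$, which is (MR2).

Second, the constraints (3a) and (3b) together are equivalent to
$$
\Delta\log p_A^x=\Delta\log q_A^x\qquad\text{for all non-empty }A\subseteq T\text{ and all }x. \tag{8}
$$
For connected $A$, the right side is $\eta^{(A)}(x[A])=\sum_{b\subseteq\operatorname{pa}_G(A)}\beta_b^{(A)}(x_b)$. For disconnected $A$ it is zero, because each factor in (4) omits a variable. In both cases the claim follows from the uniqueness of the expansion (2).

Clearly (7) implies (8). Assume (8). We prove (7) by induction on $|A|$, for all $x$ at once, the case $A=\varnothing$ being trivial.

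Let $v\in A$, let $C$ be the connected component of $A$ containing $v$, and put $B=C\setminus v$. Summing (4) over $i_v$ replaces the factor $p_C^{x[C]}$ by
$$
p_B^{x[C]}=q_B^{x[C]}=q_B^x .
$$
The first equality is the induction hypothesis. The second holds because $x[C]$ and $x$ agree on $\operatorname{pa}_G(B)\subseteq\operatorname{pa}_G(C)$.

The connected components of $A\setminus v$ are those of $B$ together with those of $A$ other than $C$. Hence the margin of $q_A^x$ on $A\setminus v$ is $q^x_{A\setminus v}$, which equals $p^x_{A\setminus v}$ by induction. So $p_A^x$ and $q_A^x$ have the same margin on every $A\setminus v$. By (8) and Lemma 1, they are equal. $\square$

**Proof of Corollary 1.** The factorization $p(i)=\prod_Tp(i_T\mid i_{\operatorname{pre}(T)})$ is a diffeomorphism between positive joint distributions and families $(p_T^x)$ of positive probability tables. The passage from $\eta$ to $\beta$ is a linear bijection. For the first assertion it therefore suffices to consider a single positive probability table $\pi$ on $\mathcal I_T$, with margins $\pi_A$, and the smooth map
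$$
\pi\mapsto(\Delta\log\pi_A\mid\varnothing\ne A\subseteq T).
$$
This map is injective, by Lemma 1 and induction on $|A|$.

Suppose its derivative annihilates a tangent vector $u\ne0$, and choose a minimal $A$ whose margin $u_A$ is non-zero. Since $u$ has total sum zero, $A\neq\varnothing$. By minimality, $u_A$ sums to zero along each coordinate. The derivative of $\Delta\log\pi_A$ in the direction $u$ is $\Delta(u_A/\pi_A)=0$. So (6) gives $\sum_i u_A(i)^2/\pi_A(i)=0$, a contradiction.

Source and target both have dimension $|\mathcal I_T|-1=\sum_{\varnothing\ne A\subseteq T}|\mathcal I_A^\star|$, so the inverse function theorem gives the first assertion.

By Theorem 2, the model corresponds to the intersection of the open image with a coordinate subspace. This intersection is non-empty, since the uniform distribution has $\beta=0$. Each connected set $A$ contributes
$$
|\mathcal I_A^\star|\sum_{b\subseteq\operatorname{pa}_G(A)}|\mathcal I_b^\star|=|\mathcal I_A^\star|\,|\mathcal I_{\operatorname{pa}_G(A)}|
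$$
free coordinates, and the disconnected sets contribute none. $\square$

## References

[1] Barndorff-Nielsen, O. (1978). *Information and Exponential Families in Statistical Theory*. New York: Wiley.

[2] Bergsma, W.P. and Rudas, T. (2002). Marginal models for categorical data. *Ann. Statist.* **30** 140–159.

[3] Birch, M.W. (1963). Maximum likelihood in three-way contingency tables. *J. Roy. Statist. Soc. Ser. B* **25** 220–233.

[4] Cox, D.R. and Wermuth, N. (1993). Linear dependencies represented by chain graphs. *Statist. Sci.* **8** 204–218.

[5] Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* **3** 146–158.

[6] Drton, M. (2009). Discrete chain graph models. *Bernoulli* **15** 736–753.

[7] Drton, M. and Richardson, T.S. (2008). Binary models for marginal independence. *J. Roy. Statist. Soc. Ser. B* **70** 287–309.

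[8] Evans, R.J. and Richardson, T.S. (2013). Marginal log-linear parameters for graphical Markov models. *J. Roy. Statist. Soc. Ser. B* **75** 743–768.

[9] Forcina, A., Lupparelli, M. and Marchetti, G.M. (2010). Marginal parameterizations of discrete models defined by a set of conditional independencies. *J. Multivariate Anal.* **101** 2519–2527.

[10] Glonek, G.F.V. and McCullagh, P. (1995). Multivariate logistic models. *J. Roy. Statist. Soc. Ser. B* **57** 533–546.

[11] Javidian, M.A. and Valtorta, M. (2018). On the properties of MVR chain graphs. arXiv:1803.04262.

[12] Kauermann, G. (1997). A note on multivariate logistic models for contingency tables. *Austral. J. Statist.* **39** 261–276.

[13] Lauritzen, S.L., Dawid, A.P., Larsen, B.N. and Leimer, H.-G. (1990). Independence properties of directed Markov fields. *Networks* **20** 491–505.

[14] Lupparelli, M., Marchetti, G.M. and Bergsma, W.P. (2009). Parameterizations and fitting of bi-directed graph models to categorical data. *Scand. J. Statist.* **36** 559–576.

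[15] Marchetti, G.M. and Lupparelli, M. (2011). Chain graph models of multivariate regression type for categorical data. *Bernoulli* **17** 827–844. arXiv:0906.2098.

[16] Roverato, A., Lupparelli, M. and La Rocca, L. (2013). Log-mean linear models for binary data. *Biometrika* **100** 485–494.

[17] Rudas, T., Bergsma, W.P. and Németh, R. (2010). Marginal log-linear parameterization of conditional independence models. *Biometrika* **97** 1006–1012.
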